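\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\sub}{\mathcal{S}}
\newcommand{\set}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{THEO}{Theorem}
\newtheorem{COROLLARY}{Corollary}
\newtheorem{PROP}{Proposition}
\newtheorem{DEFI}{Definition}

\title{A Short Proof of Exact Feature Selection\\ for Greedy Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data drawn from a union of subspaces can be clustered by expressing each point in terms of a few others, provided that the chosen points come from its own subspace. This property is called {\em exact feature selection} (EFS). Dyer, Sankaranarayanan, and Baraniuk gave a geometric condition under which orthogonal matching pursuit (OMP) achieves EFS. We prove their theorem from the definitions with a single chain of inequalities, using no auxiliary lemma and no case distinction. The proof applies to every covering diameter, including those outside the range of the lemma used in the original argument. It also lowers the constant $1/\sqrt[4]{12}$ in the condition to $1/2$, and an example in $\R^3$ shows that no smaller constant is possible.
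\end{abstract}

\section{Introduction}

\subsection{Unions of Subspaces}
Many collections of high-dimensional signals split into groups, each of which lies on a subspace of small dimension. Subspace clustering is the task of finding these groups when the subspaces are unknown. The sparse subspace clustering method of \citet{EV09} writes each point as a sparse combination of the others, joins it to the points that it uses, and partitions the resulting graph.

\subsection{Exact Feature Selection}
The graph has no false edges when every point uses only points from its own subspace, a property known as {\em exact feature selection} (EFS). For representations computed by $\ell_1$-minimization, \citet{SC12} give a geometric condition for EFS that allows the subspaces to intersect. The main theorem of \citet[Thm.~1]{DSB13} gives such a condition for orthogonal matching pursuit (OMP). It asks that the coherence between different clusters be small, by an amount that depends on how well a cluster covers its subspace and on the angles between the subspaces.

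\subsection{Contributions}
We give a simpler proof of that theorem. The original argument compares the OMP residual with the nearest {\em point} of the correct cluster. It must then compute the length of a chord and convert that length into a multiple of the covering radius, which takes a lemma proved by calculus. We compare the residual with the {\em line} through that point. The covering radius is, by definition, a bound on the distance to this line, so there is nothing to convert.

The shorter argument also proves more. It replaces the constant $1/\sqrt[4]{12}\approx 0.537$ by $1/2$ (Thm.~\ref{theo:main}), which is optimal (Prop.~\ref{prop:sharp}). In addition, it covers a range of parameters in which the original theorem is asserted but the chord estimate behind it is false (Section~\ref{sec:prev}).

\subsection{Paper Organization}
\noindent{\bf Section 2} fixes the signal model and the algorithm.\\
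{\bf Section 3} states the results and compares them with earlier work.\\
{\bf Section 4} comments on the scope of the argument.\\
{\bf Section 5} contains the proofs, which rely on no outside result.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\R^n$, and $u(j)$ for the $j^{\rm th}$ entry of a vector $u$. The {\em correlation} of $u$ and $v$ is $|\ip{u}{v}|$.

\section{Greedy Feature Selection for Subspace Clustering}

\subsection{Signal Model}
Let $\sub_1,\dots,\sub_p$ be subspaces of $\R^n$, where $p\ge2$. Their dimensions and intersections are arbitrary. The data form a finite set $\set$ of unit vectors in their union. We call $\set_j=\set\cap\sub_j$ the $j^{\rm th}$ cluster and take each cluster to be nonempty. Throughout, we fix a cluster $\set_i$ with at least two points and put $\set_{-i}=\set\setminus\set_i$.

\subsection{Greedy Feature Selection}
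For a point $x\in\set$, OMP begins with the feature set $\Lambda=\emptyset$ and the residual $s=x$, and repeats two steps.
\begin{enumerate}
\item Add to $\Lambda$ a point $y\in\set\setminus\{x\}$ that maximizes $|\ip{s}{y}|$.
\item Set $s=x-P_\Lambda x$, where $P_\Lambda$ is the orthogonal projector onto the span of $\Lambda$.
\end{enumerate}
The pursuit ends when the residual vanishes, or earlier if a prescribed sparsity or error has been reached. Ties in Step 1 may be broken in any way.

\section{Exact Feature Selection from Unions of Subspaces}

\subsection{Geometric Conditions for EFS}

\subsubsection{Preliminaries}
The following notions are those of \citet{DSB13}.

\begin{DEFI}[Exact feature selection]
EFS occurs for $x\in\set_i$ if the feature set that OMP returns for $x$ is contained in $\set_i$.
\end{DEFI}

Two quantities describe how close the cluster is to the rest of the data.

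\begin{DEFI}[Mutual coherence and principal angles]\label{def:coh}
The mutual coherence of $\set_i$ is
\[
\mu_c(\set_i)=\max_{j\ne i}\ \max_{z\in\set_i,\ y\in\set_j}|\ip{z}{y}|.
\]
The first principal angle $\theta^*_{ij}\in[0,\pi/2]$ is the angle whose cosine is the largest correlation between a unit vector in $\sub_i$ and a unit vector in $\sub_j$. We abbreviate
\[
\mu=\mu_c(\set_i),\qquad c=\max_{j\ne i}\cos(\theta^*_{ij}).
\]
\end{DEFI}

A third describes how well the cluster fills its own subspace after any one point has been removed.

\begin{DEFI}[Covering diameter]\label{def:cover}
The projective distance between unit vectors $u$ and $z$ is ${\rm dist}(u,z)=\sqrt{1-\ip{u}{z}^2}$. The maximal covering diameter of $\set_i$ is
\[
\epsilon=2\,\max_{x\in\set_i}\ \max_{u\in\sub_i,\ \|u\|=1}\ \min_{z\in\set_i\setminus\{x\}}{\rm dist}(u,z)\ \in[0,2].
\]
The covering radius is $\epsilon/2$, and the inradius is $r=\sqrt{1-\epsilon^2/4}$.
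\end{DEFI}

\subsubsection{General Result for EFS}
The following theorem is proved in Section~\ref{sec:proofmain}.

\begin{THEO}\label{theo:main}
EFS occurs for every point in $\set_i$ if
\begin{equation}\label{eq:main}
\mu_c(\set_i)<\sqrt{1-\frac{\epsilon^2}{4}}-\frac{\epsilon}{2}\,\max_{j\ne i}\cos(\theta^*_{ij}).
\end{equation}
\end{THEO}

Since $\sqrt[4]{12}<2$, this contains the original theorem.

\begin{COROLLARY}[{\citealp[Thm.~1]{DSB13}}]\label{coro:dsb}
EFS occurs for every point in $\set_i$ if
\begin{equation}\label{eq:dsb}
\mu_c(\set_i)<\sqrt{1-\frac{\epsilon^2}{4}}-\frac{\epsilon}{\sqrt[4]{12}}\,\max_{j\ne i}\cos(\theta^*_{ij}).
\end{equation}
\end{COROLLARY}

\subsubsection{Geometry underlying EFS}
Drop a perpendicular from a unit vector $s\in\sub_i$ to the nearest line spanned by an available point $z\in\set_i$. This produces a right triangle with hypotenuse $s$. The leg along $z$ has length at least $r$, and this length is the correlation of $s$ with $z$. The other leg has length at most $\epsilon/2$. A point outside the cluster has correlation at most $\mu$ with the first leg and at most $c\,\epsilon/2$ with the second. Condition (\ref{eq:main}) says that these two contributions add up to less than $r$.

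\subsubsection{Optimality of the Constant}
The next result, proved in Section~\ref{sec:proofsharp}, shows that no longer argument could improve the constant. It plays no part in the proof of Thm.~\ref{theo:main}.

\begin{PROP}\label{prop:sharp}
For every $0\le\lambda<1/2$, there are data on a plane $\sub_1$ and a line $\sub_2$ in $\R^3$ such that $\set_1$ satisfies $\mu<r-\lambda\epsilon c$, yet OMP with sparsity two fails to achieve EFS for some point in $\set_1$.
\end{PROP}

\subsection{Connections to Previous Work}\label{sec:prev}

\subsubsection{The Original Proof}
The closest argument is that of \citet[Sec.~7.1]{DSB13}. We take from it the idea of splitting the residual into two parts, one controlled by $\mu$ and the other by $c$. The induction over greedy steps, which both proofs use, goes back at least to \citet{Tropp04}. The orthogonal splitting that we substitute for theirs is the basic step of matching pursuit \citep{MZ93}.

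In the original proof, the unit residual is written as $s=z+(s-z)$, and the chord $s-z$ is bounded by
\begin{equation}\label{eq:chord}
\|s-z\|\le\sqrt{2-\sqrt{4-\epsilon^2}}\le\frac{\epsilon}{\sqrt[4]{12}}.
\end{equation}
The second inequality is Lemma~1 of that paper, which is proved for $\epsilon\le1$ by comparing derivatives. Our proof needs neither inequality, and it needs no separate treatment of the first iteration.

The restriction on $\epsilon$ in that lemma matters. Substituting $\epsilon^2=4(1-r)(1+r)$ and squaring turns the second inequality in (\ref{eq:chord}) into $1-r\le(1-r)(1+r)/\sqrt3$. This is false when $r<\sqrt3-1$, that is, when $\epsilon>(8\sqrt3-12)^{1/2}\approx1.36$. Condition (\ref{eq:dsb}) can still hold in this range. For example, let $\set_1$ consist of $(1,0,0)$ and $(\pm1/2,\sqrt3/2,0)$, and let $\set_2$ consist of $(0,t,\sqrt{1-t^2})$ with $t=0.27$, each subspace being the span of its cluster. Then $\epsilon=\sqrt3$, $r=1/2$, $\mu=t\sqrt3/2$, and $c=t$, so (\ref{eq:dsb}) holds. However, the middle term of (\ref{eq:chord}) equals $1$, and the resulting bound $\mu+c\approx0.504$ on the correlation with an outside point exceeds $r$. Thm.~\ref{theo:main} shows that the original statement is nevertheless correct for all $\epsilon$.

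\subsubsection{Later Conditions for OMP}
Cor.~\ref{coro:dsb} can also be reached through more general recovery conditions. \citet{YV15} prove that OMP and basis pursuit succeed under their {\em principal recovery condition}, which requires every outside point to have correlation less than $r$ with every unit vector in $\sub_i$. \citet[Thm.~2]{YRV16} require this only for the residual directions that OMP produces when run on the cluster alone. Both papers compare their conditions with (\ref{eq:dsb}) and find (\ref{eq:dsb}) to be more restrictive. These routes thus consist of a recovery theorem followed by a separate comparison of hypotheses. In our proof, the single line (\ref{eq:chain}) does the work of both.

Thm.~\ref{theo:main} does not certify any dataset beyond the reach of these general conditions, since (\ref{eq:chain}) verifies the principal recovery condition. Our contribution is the direct proof and the optimal constant. We are not aware of either in earlier work. The theorem is quoted with the constant $1/\sqrt[4]{12}$ by \citet{YRV16} and by \citet{Wu20}.

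\section{Discussion}
The proof uses only two properties of OMP: it selects a point of maximal correlation with the residual, and the residual is a linear combination of the input and the points already selected. Thm.~\ref{theo:main} therefore holds for ordinary matching pursuit as well. The assumption of noiseless data is what keeps the residual in $\sub_i$. For guarantees on both pursuits in the presence of noise, see \citet{TB18} and \citet{Wu20}.

\section{Proofs}

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:proofmain}
Run OMP on $x\in\set_i$, and consider an iteration at which all previously selected points, if any, belong to $\set_i$. The residual is then a nonzero vector in $\sub_i$. Scale it to a unit vector $s$, which does not affect the selection.

By Def.~\ref{def:cover}, some $z\in\set_i\setminus\{x\}$ satisfies $1-\ip{s}{z}^2\le\epsilon^2/4$. The vector $e=s-\ip{s}{z}z$ lies in $\sub_i$ and has $\|e\|^2=1-\ip{s}{z}^2$, so $\|e\|\le\epsilon/2$. For every $y\in\set_{-i}$, we obtain
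\begin{equation}\label{eq:chain}
|\ip{s}{y}|\ \le\ |\ip{z}{y}|+|\ip{e}{y}|\ \le\ \mu+\frac{\epsilon}{2}\,c\ <\ \sqrt{1-\frac{\epsilon^2}{4}}\ \le\ |\ip{s}{z}|,
\end{equation}
using in turn $|\ip{s}{z}|\le1$, Def.~\ref{def:coh}, the hypothesis (\ref{eq:main}), and the choice of $z$. Hence this iteration also selects a point in $\set_i$, and the theorem follows by induction.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:proofsharp}
Since $2\lambda<1$, we can choose $\alpha\in(0,\pi/4)$ so small that $\sin\alpha+2\lambda\cos\alpha<1$. We can then choose $t\in(\sin\alpha,1)$ so close to $\sin\alpha$ that
\begin{equation}\label{eq:t}
t\,(\sin\alpha+2\lambda\cos\alpha)<\sin\alpha.
\end{equation}
Put $v_\phi=(\sin\phi,\cos\phi,0)$ and $y=(t,0,\sqrt{1-t^2})$, and let $\sub_1$ and $\sub_2$ be the spans of
\[
\set_1=\{\pm v_\alpha,\ \pm v_{-\alpha},\ v_0,\ v_{\alpha/3}\}\qquad\text{and}\qquad\set_2=\{y\}.
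\]
Then $\mu=t\sin\alpha$ and $c=t$.

First, we compute the covering diameter. After any one point is removed, $\set_1$ still contains both $v_\alpha$ and $v_{-\alpha}$ up to sign. Every unit vector $u\in\sub_1$ satisfies
\[
\max\{|\ip{u}{v_\alpha}|,|\ip{u}{v_{-\alpha}}|\}=|u(1)|\sin\alpha+|u(2)|\cos\alpha\ge\sin\alpha,
\]
while $(1,0,0)$ has correlation at most $\sin\alpha$ with every point in $\set_1$. Thus $r=\sin\alpha$ and $\epsilon=2\cos\alpha$, and (\ref{eq:t}) is exactly the inequality $\mu<r-\lambda\epsilon c$.

Second, we run OMP on $x=v_{\alpha/3}$. Its correlations with $v_0$, $\pm v_\alpha$, $\pm v_{-\alpha}$, and $y$ are $\cos(\alpha/3)$, $\cos(2\alpha/3)$, $\cos(4\alpha/3)$, and $t\sin(\alpha/3)$, respectively. The first is strictly the largest, so OMP selects $v_0$ and leaves the residual $\sin(\alpha/3)\,(1,0,0)$. The correlation of $(1,0,0)$ with $y$ is $t>\sin\alpha$, so the second point selected is $y\notin\set_1$.\hfill$\square$

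\begin{thebibliography}{9}

\bibitem[Dyer et~al.(2013)]{DSB13}
E.~L. Dyer, A.~C. Sankaranarayanan, and R.~G. Baraniuk.
\newblock Greedy feature selection for subspace clustering.
\newblock \emph{J. Machine Learning Research}, 14:2487--2517, 2013.
\newblock Numbering follows arXiv:1303.4778.

\bibitem[Elhamifar and Vidal(2009)]{EV09}
E.~Elhamifar and R.~Vidal.
\newblock Sparse subspace clustering.
\newblock In \emph{Proc. IEEE Conf. Comp. Vis. Patt. Recog. (CVPR)}, 2009.

\bibitem[Mallat and Zhang(1993)]{MZ93}
S.~Mallat and Z.~Zhang.
\newblock Matching pursuits with time-frequency dictionaries.
\newblock \emph{IEEE Trans. Signal Processing}, 41(12):3397--3415, 1993.

\bibitem[Soltanolkotabi and Cand\`es(2012)]{SC12}
M.~Soltanolkotabi and E.~J. Cand\`es.
\newblock A geometric analysis of subspace clustering with outliers.
\newblock \emph{Annals of Statistics}, 40(4):2195--2238, 2012.

\bibitem[Tropp(2004)]{Tropp04}
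J.~A. Tropp.
\newblock Greed is good: Algorithmic results for sparse approximation.
\newblock \emph{IEEE Trans. Inform. Theory}, 50(10):2231--2242, 2004.

\bibitem[Tschannen and B\"olcskei(2018)]{TB18}
M.~Tschannen and H.~B\"olcskei.
\newblock Noisy subspace clustering via matching pursuits.
\newblock \emph{IEEE Trans. Inform. Theory}, 64, 2018. arXiv:1612.03450.

\bibitem[Wu et~al.(2020)]{Wu20}
J.-Y. Wu, W.-H. Li, L.-C. Huang, Y.-P. Lin, C.-H. Liu, and R.-H. Gau.
\newblock Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective.
\newblock arXiv:2002.00401, 2020.

\bibitem[You and Vidal(2015)]{YV15}
C.~You and R.~Vidal.
\newblock Subspace-sparse representation.
\newblock arXiv:1507.01307, 2015.

\bibitem[You et~al.(2016)]{YRV16}
C.~You, D.~P. Robinson, and R.~Vidal.
\newblock Scalable sparse subspace clustering by orthogonal matching pursuit.
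\newblock In \emph{Proc. IEEE Conf. Comp. Vis. Patt. Recog. (CVPR)}, 2016. arXiv:1507.01238.

\end{thebibliography}

\end{document}
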